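# Global μ-Synthesis with Few Scalings

Claude

*Autonomous unpublished manuscript*

## A Subexponential Algorithm for Multivariable Plants

**Abstract**

We study the minimization of the scaled upper bound on μ over controllers and frequency-dependent scalings, the problem that D–K and D,G–K iterations treat locally. Let $k$ be the number of real scaling variables at a single frequency, and let $L$ be the bit length of the normalized data. Fix an additive accuracy $\varepsilon$, a bound on the Youla parameters of the competing controllers, and a bound on the conditioning of the scalings. We give a deterministic algorithm that returns a controller of polynomial order, with cost at most $\varepsilon$ above the global optimum, in time
$$2^{k(\log L)^{O(\log\log L)}}=2^{kL^{o(1)}}.$$
No limit is placed on the orders of the plant, the competing controllers or the scalings, on the sizes of the full uncertainty blocks, or on the numbers of inputs and outputs.

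For a fixed number of full blocks and a uniformly regular performance channel, both bounds can be removed. With at most three such blocks, the quantity approximated is the exact μ-optimum. Under the Exponential Time Hypothesis, the factor $k$ in the exponent cannot be replaced by a smaller power of $k$. The algorithm is not polynomial and has not been implemented.

**Key words.** μ-synthesis, dynamic scalings, Linear Matrix Inequalities, global optimization, computational complexity.

## 1 Introduction

Robust design against structured time-invariant uncertainty usually leads to the program
$$\inf_{K}\ \sup_\omega\ \inf_{D}\ \|D\,M_K(\mathrm i\omega)\,D^{-1}\|, \tag{1}$$
or to its counterpart for real parameters [4, 5, 23]. Here $K$ is a stabilizing controller, $M_K$ is the closed loop, and $D$ commutes with the uncertainty. The program is tractable in $K$ and in $D$ separately. Jointly it is non-convex, and both unknowns are infinite-dimensional.

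Most global methods deal with finitely many scalings. In [22], Yamada and Hara give approximation algorithms for constant diagonal scalings. In [8], Goh, Safonov and Papavassilopoulos apply branch and bound to bilinear matrix inequalities. In [3], Apkarian and Tuan rewrite synthesis with constant scalings as a concave program under Linear Matrix Inequality (LMI) constraints, and branch only on variables attached to the scalings. They observe that the iteration count depends little on the problem dimensions, and remark that their formulation extends to dynamic scalings. In that extension, however, the scaling order must be chosen in advance, and the dimension of the search grows with it.

When the orders are free, much less is known. In [19], Rantzer and Megretski convexify the rank-one case. In [1], Agler, Lykova and Young express a $2\times2$ case as a quadratic semidefinite program. Hardness results are given in [20] for μ problems with many blocks, and in [2] for static output feedback. We know of no subexponential global algorithm for the multivariable problem (1), even with two blocks, which is the classical robust performance problem.

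We ask whether the principle behind [3], that the cost of global optimality is governed by the number of scalings, survives when the scalings are functions of frequency. Three results are obtained.

- For fixed accuracy and fixed bounds on the Youla parameter and the scalings, the principle holds up to a factor $L^{o(1)}$ in the exponent (Theorem 2.1). Real and complex repeated parameters are allowed.
- For a fixed number of full blocks and a uniformly regular performance channel, the same method approximates the unrestricted problem (1) (Corollary 2.2).
- The dependence on the number of scalings is essentially optimal under the Exponential Time Hypothesis, or ETH (Theorem 6.1).

The proof eliminates the controller and reduces the problem to one LMI whose diagonal blocks are selected from finite lists, one list per frequency. A band of frequencies acts on the others through a Schur complement. This matrix is large when the plant has many channels, so its entries cannot be gridded. The main point is that it nevertheless takes few distinguishable values in operator norm.

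Several tools come from elsewhere. Low-rank splitting of Cauchy kernels underlies hierarchical matrices [10]. Dynamic programming over logarithmic separators is used for hyperbolic graphs by Kisfaludi-Bak [13] and Kopczyński [14]. Pruning of quadratic value functions appears in Lincoln and Rantzer [15]. The sampling argument is Maurey's [18], and enumerating sparse samples is the device of Lipton, Markakis and Mehta [16].

Section 2 states the main result. Section 3 derives an operator inequality in the scalings, and Section 4 makes it finite. Section 5 describes the global search, and Section 6 gives the lower bound. Two technical proofs are placed in the appendices.

We write $\mathrm{He}\,X=(X+X^*)/2$, and $\|X\|$ for the operator norm. Points of the unit circle are denoted by $\zeta=e^{\mathrm i\theta}$ and $\tau$. The projections of $L_2$ onto the Hardy space $\mathcal H_2$ and onto its complement are $P_+$ and $P_-$. A function $F$ is *symmetric* if $F(\bar z)=\overline{F(z)}$ entrywise. The letters $c,C$ denote positive constants depending only on the parameters $\kappa,\rho,\varepsilon$ below, and *poly* denotes a quantity bounded by $L^C$. Irrational quantities are computed to polynomially many bits, for which the estimates leave room.

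## 2 Problem presentation and main result

The uncertainty is block diagonal. It consists of repeated real scalars, repeated complex scalars and square full complex blocks. A performance channel counts as a full block. By the Youla parametrization [24], the nominally stable closed loops are
$$M_Q=M_1+M_2QM_3,\qquad Q\in\mathcal{RH}_\infty .$$
The input consists of the block structure and stable realizations of $M_1,M_2,M_3$ with rational entries, scaled so that $\|M_i\|_\infty\le1$. Its bit length is $L\ge16$. We use the variable $z=(1-s)/(1+s)$, so stable functions are analytic on the closed unit disc.

As in [3], a scaling is a matrix $W=S+T$ with $S=S^*$ and $T=-T^*$. It is block diagonal. Its blocks are arbitrary complex matrices for real scalars, Hermitian matrices for complex scalars, and real multiples of $I$ for full blocks. Let $k$ be the real dimension of this space. Thus a full block of any size contributes one to $k$. For $\kappa\ge2$, put
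$$\mathcal W_\kappa=\{W:\ \mathrm{He}\,W\ge\kappa^{-1}I,\ \ \mathrm{He}\,W^{-1}\ge\kappa^{-1}I\}. \tag{2}$$
The second condition is equivalent to $\|W-\frac\kappa2I\|\le\frac\kappa2$. Hence $\mathcal W_\kappa$ is convex and compact, with $I$ in its interior. Every scaling with $S>0$ belongs to some $\mathcal W_\kappa$.

Define
$$p_W(x,y)=x^*Sx+(y-T^*x)^*S^{-1}(y-T^*x),\qquad \nu_W(M)=\max_{(x,y)\ne0}\frac{2\,\mathrm{Re}\,y^*Mx}{p_W(x,y)}.$$
For $\gamma>0$, the minimum over $y$ of $\gamma p_W(x,y)-2\,\mathrm{Re}\,y^*Mx$ is $\gamma^{-1}x^*\Psi_\gamma x$, where
$$\Psi_\gamma=\gamma^2S-M^*SM-\gamma(TM+M^*T^*)=\mathrm{He}\big[(\gamma I+M)^*W(\gamma I-M)\big]. \tag{3}$$
So $\nu_W(M)\le\gamma$ means $\Psi_\gamma\ge0$, which is the usual scaled test for $\mu(M)\le\gamma$ [5].

On $\mathcal W_\kappa$, the form $p_W$ lies between $c$ and $C$ times $|x|^2+|y|^2$. Therefore $\nu_W(M)$ is convex in $M$, lies between $c\|M\|$ and $C\|M\|$, and is Lipschitz in $(M,W)$ for bounded $M$. None of these constants depends on a dimension.

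The cost and the optimal value are
$$J_\kappa(Q)=\sup_{|\zeta|=1}\ \min_{W\in\mathcal W_\kappa}\nu_W(M_Q(\zeta)),\qquad \gamma^\star=\inf\{J_\kappa(Q):Q\in\mathcal{RH}_\infty,\ \|Q\|_\infty\le\rho\}.$$
Note that $\gamma^\star\le J_\kappa(0)\le1$.

**Theorem 2.1** *Fix rational numbers $\kappa\ge2$, $\rho\ge1$ and $0<\varepsilon<1$. There are a constant $C$ and a deterministic algorithm that returns $\hat Q\in\mathcal{RH}_\infty$ of order at most $L^C$ and a number $\hat\gamma$ with*
$$J_\kappa(\hat Q)\le\hat\gamma\le\gamma^\star+\varepsilon ,$$
*using at most $2^{k(\log L)^{C\log\log L}}$ bit operations.*

The bound $\rho$ applies to the competitors and is not imposed on $\hat Q$. For full blocks, neither $\rho$ nor $\kappa$ is needed under a quantitative form of the usual regularity assumption. Let $J(Q)$ denote the cost in (1), with unrestricted scalings.

**Corollary 2.2** *Fix $k$, $\varepsilon$ and $\sigma\in(0,1]$. Suppose the structure consists of $k$ full blocks. Suppose that for one block, the corresponding rows $M_{2p}$ of $M_2$ and columns $M_{3p}$ of $M_3$ satisfy $M_{2p}^*M_{2p}\ge\sigma^2I$ and $M_{3p}M_{3p}^*\ge\sigma^2I$ on the circle. Then a parameter $\hat Q$ of polynomial order with*
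$$J(\hat Q)\le\inf_{Q\in\mathcal{RH}_\infty}J(Q)+\varepsilon$$
*can be computed in time $2^{(\log L)^{O(\log\log L)}}$. For $k\le3$, $J$ is the peak value of μ.*

**Proof:** Only parameters with $J(Q)\le1$ matter. For these, the distinguished diagonal block of $M_Q$ has norm at most one. Hence $\|Q\|_\infty\le\rho:=2/\sigma^2$ and $\|M_Q\|_\infty\le1+\rho$.

Let $\|M\|\le1+\rho$ and $D=\mathrm{diag}(d_1I,\dots,d_kI)$, with the blocks ordered so that $d_1\ge\dots\ge d_k$. Put $\Theta=4k(1+\rho)/\varepsilon$. Cut the index set wherever $d_j/d_{j+1}>\Theta$, and obtain $D'$ by lowering these ratios to $\Theta$.

In both $DMD^{-1}$ and $D'MD'^{-1}$, the part below the block diagonal defined by the cuts has norm at most $\varepsilon/4$. Delete that part. Each cut then multiplies the corner of a $2\times2$ block triangular matrix by a number in $(0,1)$, which cannot increase the norm. Thus $J_\kappa(Q)\le J(Q)+\varepsilon/2$ with $\kappa=\Theta^{2k}$. Apply Theorem 2.1 with accuracy $\varepsilon/2$. The last assertion is Doyle's theorem [4]. ■

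We begin the proof of Theorem 2.1 with a regularization. Add one full block, and replace the data by
$$\mathrm{diag}(M_1,0,0),\qquad \begin{bmatrix}M_2\\ tI\\0\end{bmatrix},\qquad \begin{bmatrix}M_3&0&tI\end{bmatrix}.$$
The old closed loop is a principal block of the new one, so no cost decreases. For a small constant $t$, the value $\gamma^\star$ increases by at most $\varepsilon$. From now on we may therefore assume
$$M_2^*M_2\ge t^2I,\qquad M_3M_3^*\ge t^2I,\qquad\|M_i\|_\infty\le2. \tag{4}$$
It suffices to reach an accuracy that is a fixed multiple of $\varepsilon$.

## 3 Slow scalings and an operator inequality

### 3.1 Reduction to slow scalings

The following lemma provides a local frequency scale $d(\zeta)$. A Lipschitz function $F$ on the circle is called *$\Lambda$-slow* if $\|dF/d\theta\|\le\Lambda/d$ almost everywhere.

**Lemma 3.1** *One can compute in polynomial time a finite subset $\mathcal P$ of the open disc, closed under conjugation, such that $d(\zeta)=\mathrm{dist}(\zeta,\mathcal P)$ satisfies*
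$$2^{-\mathrm{poly}}\le d\le1,\qquad\int d\theta/d\le\mathrm{poly},$$
*and the $M_i$ are poly-slow. For rational $\delta\in(0,1]$ there is an explicit real rational function $\psi_\delta$ of polynomial degree, mapping the closed disc into the open disc, such that on the circle*
$$|\psi_\delta(\zeta)-\zeta|\le9\delta d,\qquad 1-|\psi_\delta|\ge\frac{\delta d}{\mathrm{poly}},\qquad|\psi_\delta'|\le\mathrm{poly},\qquad\|M_i\circ\psi_\delta-M_i\|\le\delta\,\mathrm{poly}.$$
*The polynomial bounds do not depend on $\delta$.*

The proof is in Appendix A. To use $\psi_\delta$, we extend scalings into the disc.

**Lemma 3.2** *A measurable symmetric function $W$ from the circle to $\mathcal W_\kappa$ determines a symmetric function $W[z]\in\mathcal W_\kappa$ on the open disc with the following properties.*

(i) *$\|\nabla W[z]\|\le C/(1-|z|)$.*

(ii) *If $M\in\mathcal H_\infty$ and $\nu_{W(\zeta)}(M(\zeta))\le\gamma$ almost everywhere, then $\nu_{W[z]}(M(z))\le\gamma$.*

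(iii) *If $W$ is $\Lambda$-slow with $\Lambda\ge1$, then $\|W[\psi_\delta(\zeta)]-W(\zeta)\|\le C\Lambda\delta^{1/4}$.*

**Proof:** Let $\mathbf W$ be the Toeplitz operator on $\mathcal H_2$ with symbol $W$. Let $V_z$ be the isometry $x\mapsto\sqrt{1-|z|^2}\,x/(1-\bar z\zeta)$, and set
$$W[z]=(V_z^*\mathbf W^{-1}V_z)^{-1}.$$
The two conditions in (2) are preserved by compression and exchanged by inversion. Block structure and symmetry are also preserved. Hence $W[z]\in\mathcal W_\kappa$, and (i) follows from $\|\nabla V_z\|\le C/(1-|z|)$.

For (ii), take $\gamma'>\gamma$ and let $\mathbf F_\pm$ be multiplication by $F_\pm=\gamma'I\pm M$ on $\mathcal H_2$. By (3), $\mathrm{He}(\mathbf F_+^*\mathbf W\mathbf F_-)$ is uniformly positive. So $\mathbf F_+$ is bounded below for every $\gamma'>\gamma$. It is invertible for large $\gamma'$, and hence for all $\gamma'>\gamma$ by connectedness.

Since $\mathbf F_+$ and $\mathbf F_-$ commute, congruence with $\mathbf F_+^{-1}\mathbf W^{-*}\mathbf F_+^*$ gives $\mathrm{He}(\mathbf F_-\mathbf W^{-*}\mathbf F_+^*)\ge0$. Using $\mathbf F_\pm^*V_z=V_zF_\pm(z)^*$, we see that $F_+(z)$ is invertible and
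$$\mathrm{He}\big(F_-(z)W[z]^{-*}F_+(z)^*\big)\ge0.$$
Reverse the congruence for these matrices, apply (3), and let $\gamma'$ decrease to $\gamma$.

For (iii), we may assume that $\delta$ is small. Put $z=\psi_\delta(\zeta)$. The quantity $\|\mathbf WV_z-V_zW(\zeta)\|^2$ is at most the Poisson average at $z$ of $\|W(\tau)-W(\zeta)\|^2$. Where $|\tau-\zeta|\le\sqrt\delta\,d(\zeta)$, the integrand is at most $C\Lambda^2\delta$. The rest of the circle has Poisson mass at most $C\sqrt\delta$. The claim follows from
$$W[z]^{-1}-W(\zeta)^{-1}=V_z^*\mathbf W^{-1}\big(V_zW(\zeta)-\mathbf WV_z\big)W(\zeta)^{-1}.\qquad ■$$

**Corollary 3.3** *For some $\Lambda=\mathrm{poly}$, there are a parameter $Q$ with $\|Q\|_\infty\le\rho$ and a symmetric $\Lambda$-slow function $W$ with values in $\mathcal W_\kappa$ such that $\nu_W(M_Q)\le\gamma^\star+2\varepsilon$ on the circle.*

**Proof:** Take a competitor $Q_0$ with $J_\kappa(Q_0)<\gamma^\star+\varepsilon$. By compactness, a piecewise constant symmetric scaling $W_0$ certifies this bound. Put $Q=Q_0\circ\psi_\delta$ and $W=W_0[\psi_\delta]$, with $\delta=1/\mathrm{poly}$ small enough. Apply Lemma 3.1 and parts (i) and (ii) of Lemma 3.2. ■

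### 3.2 Elimination of the controller

Fix a level $0<\gamma\le5$. For $\xi=(x,y,u,v)\in L_2$, consider the form
$$\gamma\int p_W(x,y)\frac{d\theta}{2\pi}-2\,\mathrm{Re}\langle M_1x,y\rangle+\beta\,\mathrm{pen}(\xi), \tag{5}$$
where $\beta$ is a constant and
$$\mathrm{pen}(\xi)=\|u-M_3x\|^2+\|v-M_2^*y\|^2+\|P_-u\|^2+\|P_+v\|^2 .$$
Let $\mathbf H=P_+-P_-$. This is the Cauchy singular integral operator
$$(\mathbf Hf)(\zeta)=\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\oint\frac{f(\tau)\,d\tau}{\tau-\zeta}.$$
Since $P_\pm=(I\pm\mathbf H)/2$, the operator of (5) has the form
$$\mathbf A(W)=E(\zeta,W(\zeta))+\Omega\mathbf H .$$
Here $E$ and $\Omega$ are Hermitian matrices of some size $p\le\mathrm{poly}$, and $\Omega$ is constant. After choosing $\beta$, we divide by a constant so that $\|E\|+\|\Omega\|\le1/4$.

We use the four-block distance formula [6, 7]. Let $F,U,V\in L_\infty$, with $U^*U$ and $VV^*$ uniformly positive. Then
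$$\min_{Q\in\mathcal H_\infty}\|F+UQV\|_\infty=\sup\big\{|\langle Fx,y\rangle|:\ Vx\in\mathcal H_2,\ U^*y\in\mathcal H_2^\perp,\ \|x\|=\|y\|=1\big\}. \tag{6}$$
Spectral factorization and unitary completion reduce this to the standard case $U=[I\ \ 0]^T$, $V=[I\ \ 0]$.

**Lemma 3.4** *There are constants $\beta,\alpha>0$ with the following properties, for every continuous symmetric $W$ with values in $\mathcal W_\kappa$.*

(i) *Suppose $\nu_W(M_Q)\le\gamma-\varepsilon$ on the circle, with $\|Q\|_\infty\le\rho$. Then $\mathbf A(W)\ge5\alpha I$, and $E\pm\Omega\ge5\alpha I$ at every point.*

(ii) *If $\mathbf A(W)\ge0$, there is a symmetric $Q\in\mathcal H_\infty$ with $\|Q\|_\infty\le C$ and $\nu_W(M_Q)\le\gamma$ almost everywhere.*

**Proof:** (i) The form (5) is at least
$$c(\|x\|^2+\|y\|^2)+2\,\mathrm{Re}\langle QM_3x,M_2^*y\rangle+\beta\,\mathrm{pen}(\xi).$$
Put $e_1=M_3x-P_+u$ and $e_2=M_2^*y-P_-v$, so that $\|e_1\|^2+\|e_2\|^2\le2\,\mathrm{pen}(\xi)$. Since $\langle QP_+u,P_-v\rangle=0$, the middle term has modulus at most
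$$C(\|e_1\|\|y\|+\|x\|\|e_2\|+\|e_1\|\|e_2\|).$$
For a large constant $\beta$, the form is therefore at least $\frac c2(\|x\|^2+\|y\|^2)+\mathrm{pen}(\xi)$. This dominates a constant multiple of $\|\xi\|^2$. Testing on $\zeta^{\pm n}\xi$ and letting $n\to\infty$ gives the pointwise inequalities.

(ii) If $M_3x\in\mathcal H_2$ and $M_2^*y\in\mathcal H_2^\perp$, the penalty vanishes for $u=M_3x$ and $v=M_2^*y$. Put $R=S+TS^{-1}T^*$ and
$$F=S^{1/2}(M_1+\gamma S^{-1}T^*)R^{-1/2},\qquad U=S^{1/2}M_2,\qquad V=M_3R^{-1/2}.$$
In the variables $R^{1/2}x$ and $S^{-1/2}y$, nonnegativity of (5) says that the supremum in (6) is at most $\gamma$. So $\|F+UQV\|_\infty\le\gamma$ for some $Q$, which is the inequality $\nu_W(M_Q)\le\gamma$. Averaging $Q(z)$ with $\overline{Q(\bar z)}$ makes $Q$ symmetric. Finally, $\|M_Q\|_\infty\le C$, and (4) bounds $Q$. ■

## 4 A finite LMI with discrete variables

### 4.1 Discretization

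For small $h>0$, bisect $[0,\pi]$ until every interval $I$ satisfies $|I|\le h\min_Id$. Since $d$ is 1-Lipschitz, the resulting intervals $I_1,\dots,I_N$ satisfy $|I_j|\ge\frac h4\max_{I_j}d$. Hence $1/h\le N\le\mathrm{poly}/h$. Together with their mirror images, they divide the circle into $2N$ arcs, which we call the *$h$-mesh*. Let $\zeta_j$ and $\bar\zeta_j$ be the midpoints of the arcs, and let $\mathbf P$ be the orthogonal projection onto functions constant on each arc.

Let $\mathcal S\subset\mathcal W_\kappa$ be a rational $h$-net. Shrinking slightly towards $I$ and rounding the coordinates gives $|\mathcal S|\le(\mathrm{poly}/h)^k$. For a *labeling* $w\in\mathcal S^N$, define
$$A(w)=\mathrm{diag}\big(E_1(w_1),\dots,E_N(w_N)\big)+H\otimes\Omega . \tag{7}$$
Here $E_j(w_j)$ approximates $\mathrm{diag}(E(\zeta_j,w_j),E(\bar\zeta_j,\bar w_j))$. The $2N\times2N$ matrix $H$ approximates the matrix of $\mathbf{PHP}$ in the basis of normalized indicators. These approximations are rational and Hermitian, with errors at most $h$.

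Set $w_0=\bar w_1$ and $w_{N+1}=\bar w_N$. With $\Lambda$ from Corollary 3.3, call $w$ *admissible* if
$$\|w_j-w_{j+1}\|\le(\Lambda+2)h\quad(0\le j\le N),\qquad E_j(w_j)\pm I_2\otimes\Omega\ge4\alpha I\quad(1\le j\le N). \tag{8}$$

**Proposition 4.1** *For a sufficiently small $h=1/\mathrm{poly}$, the following hold.*

(i) *If $\gamma\ge\gamma^\star+3\varepsilon$, some admissible $w$ satisfies $A(w)\ge4\alpha I$.*

(ii) *If $w$ is admissible and $A(w)\ge2\alpha I$, then its symmetric piecewise linear interpolant $W$ is poly-slow and satisfies $\mathbf A(W)\ge0$.*

**Proof:** All polynomial bounds in this proof are independent of $h$. Suppose $W$ is symmetric and poly-slow, with $\|W(\zeta_j)-w_j\|\le h$. Then $E(\zeta)=E(\zeta,W(\zeta))$ is poly-slow. On each arc it is within $h\,\mathrm{poly}$ of the corresponding block of (7). Thus $A(w)$ is within $h\,\mathrm{poly}\le\alpha$ of the compression of $\mathbf A(W)$ to the range of $\mathbf P$. Part (i) now follows from Corollary 3.3 and Lemma 3.4(i).

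In (ii), the interpolant takes values in $\mathcal W_\kappa$ and is $8(\Lambda+2)$-slow. So the compression of $\mathbf A=\mathbf A(W)$ is at least $\alpha I$, and $E\pm\Omega\ge\alpha I$ pointwise.

Suppose the spectrum of $\mathbf A$ contains some $\lambda<0$. Choose a unit vector $\xi$ for which $r=(\mathbf A-\lambda I)\xi$ has norm at most $h$. Apply $\mathbf H$ to this equation, use $\mathbf H^2=I$, and add and subtract. This gives
$$(E-\lambda I\pm\Omega)(\xi\pm\mathbf H\xi)=r\pm\mathbf Hr\mp f,\qquad f=(\mathbf HE-E\mathbf H)\xi .$$
Consequently $\|\xi-Ff\|\le Ch$, where
$$F=\tfrac12\big[(E-\lambda I-\Omega)^{-1}-(E-\lambda I+\Omega)^{-1}\big]$$
is bounded by $C$ and poly-slow.

Up to the factor $1/\pi\mathrm i$, the commutator has kernel $e(\zeta,\tau)=(E(\tau)-E(\zeta))/(\tau-\zeta)$. Slowness and boundedness give
$$\|e(\zeta,\tau)\|\le\frac{\mathrm{poly}}{d(\zeta)+|\tau-\zeta|}.$$
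For $\zeta,\zeta'$ in the same arc,
$$e(\zeta,\tau)-e(\zeta',\tau)=\frac{E(\zeta')-E(\zeta)+(\zeta-\zeta')\,e(\zeta',\tau)}{\tau-\zeta}.$$
The norm of this difference is therefore at most $\mathrm{poly}\cdot\min\{1/d(\zeta),\,h/|\tau-\zeta|\}$. The Cauchy–Schwarz inequality yields
$$|f(\zeta)|^2\le\frac{\mathrm{poly}}{d(\zeta)},\qquad|f(\zeta)-f(\zeta')|^2\le\frac{h\,\mathrm{poly}}{d(\zeta)}.$$
The same bounds hold for $Ff$. Since $\int d\theta/d\le\mathrm{poly}$, we obtain $\|\xi-\mathbf P\xi\|\le\sqrt h\,\mathrm{poly}$. Hence
$$\alpha\|\mathbf P\xi\|^2\le\langle\mathbf{AP}\xi,\mathbf P\xi\rangle\le\lambda+\sqrt h\,\mathrm{poly},$$
which is impossible for small $h$. ■

We now fix $h$. Then $N\le\mathrm{poly}$ and $\log|\mathcal S|=O(k\log L)$.

### 4.2 Structure of the coupling matrix

View $H$ as an $N\times N$ array of $2\times2$ blocks $H_{jl}$, and write $H[X,Y]$ for its submatrices.

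**Lemma 4.2** *One can compute in polynomial time the approximation $H$ and a binary tree that recursively partitions $\{1,\dots,N\}$ into singletons, such that:*

(i) *the tree has depth $\ell=O(\log N)$, and each node is a union of $O(\log N)$ runs of consecutive indices;*

(ii) *$\mathrm{Rank}\,H[X,X^c]=O(\log^3N)$ for each node $X$;*

(iii) *the nonnegative matrix $(\|H_{jl}\|)_{j,l}$ has norm $O(\log N)$.*

The proof is in Appendix B.

## 5 A global search over the scalings

Replace $A(w)$ by $A(w)-2\alpha I$. By Proposition 4.1, the task is to find an admissible $w$ with $A(w)>0$, given that some admissible $w^\star$ satisfies
$$2\alpha I\le A(w^\star)\le I. \tag{9}$$

For a node $X$, let $A_X(w)$ be the corresponding principal submatrix. It depends only on the labels in $X$. Let $\Pi_X$ be the orthogonal projection onto $(\mathrm{range}\,H[X,X^c])\otimes\mathbb C^p$, and put
$$G_X(w,\lambda)=\Pi_X\,(A_X(w)-\lambda I)^{-1}\,\Pi_X .$$
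This matrix records the effect of $X$ on the other frequencies.

### 5.1 A short list of bounds

Put $\eta=\alpha/\ell$. The next lemma is the step that removes the dependence on the number of channels: the dimension $p$ enters its proof only through a logarithm.

**Lemma 5.1** *For each node $X$ one can construct a list $\mathcal L_X$ of Hermitian matrices, in time $2^{k(\log L)^{O(\log\log L)}}$, with the following property. For every $w^\star$ satisfying (9) and every $\lambda\in\{0,\eta,\dots,(\ell-1)\eta\}$, some $\Gamma\in\mathcal L_X$ satisfies*
$$G_X(w^\star,\lambda)\le\Gamma\le G_X(w^\star,\lambda+\eta). \tag{10}$$

**Proof:** Write $\Pi=\Pi_X$, $G=G_X(w^\star,\lambda)$ and $B=(1+\lambda)I-A_X(w^\star)$. Then $0\le B\le(1-\alpha)I$. For some $q=O(\log(1/\eta))=O(\log\log L)$,
$$\Big\|G-\sum_{n<q}\Pi B^n\Pi\Big\|\le\eta/4 .$$
Let $\Pi_j$ be the $j$-th block row of $\Pi$. Expand the sum into terms indexed by paths in $X$:
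$$Y=\Pi_{j_0}^*B_{j_0j_1}\cdots B_{j_{n-1}j_n}\Pi_{j_n},\qquad n<q .$$

The projection $\Pi$ is the tensor product of $I_p$ with a projection of rank $O(\log^3N)$. Therefore $\sum_j\|\Pi_j\|^2=O(\log^3N)$, whatever the value of $p$. By Lemma 4.2(iii), the matrix $(\|B_{jl}\|)$ has norm $O(\log N)$.

For each nonzero term, compute a rational number $\langle Y\rangle$ between $\|Y\|$ and $2\|Y\|$. The two bounds above give
$$\sum_Y\langle Y\rangle\le m:=(C\log L)^{q+3}.$$
Consider the random matrix that equals $m\,\mathrm{He}\,Y/\langle Y\rangle$ with probability $\langle Y\rangle/m$, and is zero otherwise. Its norm is at most $m$, and its mean is $\sum_{n<q}\Pi B^n\Pi$.

By the matrix Hoeffding inequality [21], the average of $s$ independent copies differs from this mean by more than $\eta/4$ with probability at most
$$4Np\,\exp\big(-s\eta^2/(512\,m^2)\big).$$
This is less than one for some
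$$s=O\big(m^2\eta^{-2}\log(Np)\big)=(\log L)^{O(\log\log L)} .$$
Hence some average $\tilde G$ of $s$ such matrices satisfies $\|\tilde G-G\|\le\eta/2$. Put $\Gamma=\tilde G+\frac\eta2\Pi$. Since $\tilde G=\Pi\tilde G\Pi$, we have $G\le\Gamma\le G+\eta\Pi$. For $2\alpha\le a\le1$,
$$\frac1{a-\lambda-\eta}-\frac1{a-\lambda}\ge\eta,$$
and this gives (10).

A term $Y$ is determined by $\lambda$, by its path, and by the labels at the at most $q$ indices on that path. Let $\mathcal L_X$ contain the matrices $\Gamma$ obtained from all choices of these data for the $s$ samples. This construction does not use $w^\star$. The list has at most $\ell\,(2N|\mathcal S|)^{qs}$ members, as required. ■

### 5.2 The algorithm

Let $\partial X$ be the set of indices of $X$ that are adjacent to an index outside $X$. It has $O(\log N)$ elements. The algorithm stores a family of labelings at each node, working upwards from the leaves.

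**Step 0.** (*Leaves*) At $X=\{j\}$, store every label that satisfies $A_X>0$ and the conditions of (8) involving $w_j$ alone.

**Step 1.** (*Merging*) At a node $X$ with children $X'$ and $X''$, join each labeling stored at $X'$ to each labeling stored at $X''$.

**Step 2.** (*Testing*) Discard the labelings that violate (8) within $X$ or fail $A_X(w)>0$.

**Step 3.** (*Pruning*) For each $\Gamma\in\mathcal L_X$ and each labeling of $\partial X$, store one surviving $w$ that has these boundary labels and satisfies $G_X(w,0)\le\Gamma$, if there is one.

**Step 4.** (*Termination*) Return any labeling stored at the root. If there is none, report failure.

**Theorem 5.2** *The algorithm runs in time $2^{k(\log L)^{O(\log\log L)}}$. Any returned labeling is admissible and satisfies $A(w)>0$. If an admissible $w^\star$ satisfies (9), the algorithm does not fail.*

**Proof:** At most $|\mathcal L_X|\,|\mathcal S|^{O(\log N)}$ labelings are stored at a node, and every test is rational linear algebra. This gives the running time. The second assertion follows from Step 2.

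For the third, we show by induction that a node $X$ of height $n$ stores a labeling $w$ that agrees with $w^\star$ on $\partial X$ and satisfies
$$G_X(w,0)\le G_X(w^\star,n\eta). \tag{11}$$
At a leaf, take the label of $w^\star$.

At an internal node, put $\lambda=(n-1)\eta$ and join the labelings supplied by the induction hypothesis. The result $w$ agrees with $w^\star$ on $\partial X'\cup\partial X''\supset\partial X$. It therefore satisfies (8) within $X$.

Let $\Pi=\Pi_{X'}\oplus\Pi_{X''}$, and regard
$$G=G_{X'}(w,0)\oplus G_{X''}(w,0),\qquad G_\star=G_{X'}(w^\star,\lambda)\oplus G_{X''}(w^\star,\lambda)$$
as operators on the range of $\Pi$. By induction and monotonicity in $\lambda$, we have $0<G\le G_\star$. The coupling $Z$ between $X'$ and $X''$ does not depend on the labels, and $Z=\Pi Z\Pi$. Thus, for $y$ in the range of $\Pi$,
$$\min_{\Pi x=y}x^*A_X(w)x=y^*(G^{-1}+Z)y\ \ge\ y^*(G_\star^{-1}+Z)y=\min_{\Pi x=y}x^*(A_X(w^\star)-\lambda I)x .$$

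The right side is positive for $y\ne0$. On the kernel of $\Pi$, the form of $A_X(w)$ is positive because both children passed their tests. Hence $A_X(w)>0$. Inverting the displayed inequality gives
$$\Pi A_X(w)^{-1}\Pi\le\Pi(A_X(w^\star)-\lambda I)^{-1}\Pi .$$
The range of $\Pi_X$ is contained in that of $\Pi$, so $G_X(w,0)\le G_X(w^\star,\lambda)$.

Take $\Gamma$ from Lemma 5.1. The labeling $w$ is a candidate for this $\Gamma$ in Step 3. So some labeling with the same boundary labels and with $G_X(\cdot,0)\le\Gamma$ is stored. By (10), it satisfies (11). ■

### 5.3 Construction of the controller

**Proof of Theorem 2.1:** Run the search for $\gamma=\varepsilon,2\varepsilon,\dots$ until it succeeds. By Proposition 4.1(i) and Theorem 5.2, this happens at some $\gamma\le\gamma^\star+4\varepsilon$. Proposition 4.1(ii) provides an explicit poly-slow scaling $W$. By Lemma 3.4(ii), there exists a symmetric $Q\in\mathcal H_\infty$ with $\|Q\|_\infty\le C$ and $\nu_W(M_Q)\le\gamma$. It remains to compute a rational substitute for $Q$.

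Choose $\psi=\psi_\delta$ with a new, sufficiently small $\delta=1/\mathrm{poly}$. Lemma 3.1 and parts (ii) and (iii) of Lemma 3.2 give
$$\nu_{W(\zeta)}\big(M_{Q\circ\psi}(\zeta)\big)\le\gamma+\varepsilon .$$
For $z=\psi(\zeta)$ and $|\tau|=1$, Lemma 3.1 also gives
$$d(\zeta)+d(\tau)\le\mathrm{poly}\cdot|\tau-z|. \tag{12}$$

Take an $h'$-mesh with arcs $I_j'$, and choose rational points $\tau_j\in I_j'$ in conjugate pairs. In Cauchy's formula
$$Q(z)=\int\frac{Q(\tau)}{1-\bar\tau z}\,\frac{|d\tau|}{2\pi},$$
freeze the kernel at $\tau_j$ on each arc. By (12), the error is at most $h'\,\mathrm{poly}\int d\theta/d$. So for a suitable $h'=1/\mathrm{poly}$, some function
$$\hat Q(z)=\sum_j\frac{Q_j}{1-\bar\tau_j\psi(z)},\qquad\|Q_j\|\le C|I_j'|, \tag{13}$$
with conjugate coefficients on conjugate arcs, satisfies $\nu_W(M_{\hat Q})\le\gamma+2\varepsilon$.

Every function (13) is stable and real rational, of polynomial order. By (12), it is also poly-slow and bounded by poly. Impose $\nu_W(M_{\hat Q})\le\gamma+3\varepsilon$ at the points of a sufficiently fine polynomial mesh. These constraints are LMIs in the $Q_j$, and they imply the bound $\gamma+4\varepsilon$ on the whole circle. The variables are bounded and the program has slack $\varepsilon$, so the ellipsoid method finds a solution in polynomial time [9].

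Return this solution and $\hat\gamma=\gamma+4\varepsilon$. Including the regularization, the total loss is at most $9\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. ■

## 6 A lower bound

The following reduction encodes order constraints between scalings, in the spirit of the betweenness problem [17]. Its plants are static, so it applies equally to constant scalings.

**Theorem 6.1** *Let $\kappa=2^{12}$ and $\rho=2$. For static plants with full blocks only, it is NP-hard to distinguish $\gamma^\star\le1/8$ from $\inf_QJ(Q)\ge1/2$. Under ETH, for no $a<1$ can this be done in time $2^{k^aL^{o(1)}}$.*

**Proof:** Assign a positive number $d_u$ to each block $u$, so that $W=D^2$ and $\nu_W(M)=\|DMD^{-1}\|$. A gadget has three channels of its own, one in each of three blocks $u,v,w$, and a scalar variable $q$. Its matrix is
$$\big(qe_u+(1-q)e_v\big)e_w^T$$
or the transpose.

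Since $\max(|q|,|1-q|)\ge1/2$, a scaled norm below $1/2$ forces $d_w>\min(d_u,d_v)$ for the first type and $d_w<\max(d_u,d_v)$ for the second. Conversely, if the relevant inequality holds with a ratio of at least 8, some $q\in\{0,1\}$ gives scaled norm at most $1/8$.

Given a 3SAT formula, introduce a block $o$, a block for each literal, and a block $y$ for each clause $l_1\vee l_2\vee l_3$. For every variable $x$ and every clause, use gadgets for
$$d_o>\min(d_x,d_{\neg x}),\qquad d_o<\max(d_{l_1},d_y),\qquad d_y<\max(d_{l_2},d_{l_3}). \tag{14}$$
Let $M_1,M_2,M_3$ be block diagonal over the gadgets, with $q=Q_{gg}/2$ in gadget $g$. They can be chosen with norms at most one. For any full matrix $Q$, each gadget matrix is a principal submatrix of $M_Q$.

If $J(Q)<1/2$, then (14) holds for some scaling at any one frequency. Declare a literal $l$ true when $d_l>d_o$. These declarations are consistent, and they satisfy every clause.

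Conversely, take a satisfying assignment. Set $d_o=1$. Give true literals the value 64 and false literals the value $1/8$. Set $d_y=8$ if $l_2$ or $l_3$ is true, and $d_y=1/64$ otherwise. All of (14) then holds with ratio at least 8, and $D^2\in\mathcal W_\kappa$. A diagonal $Q$ with entries in $\{0,2\}$ has cost at most $1/8$.

Here $k$ is linear in the number of variables and clauses, and $L$ is polynomial in $k$. By the sparsification lemma [12], ETH excludes running time $2^{o(k)}$. ■

## 7 Concluding remarks

At fixed accuracy and conditioning, the exponential cost of global μ-synthesis is governed by the number of scaling variables at one frequency. The dynamics of the scalings, the plant order and the channel dimensions contribute only a factor $L^{o(1)}$ to the exponent. In particular, under ETH, the multivariable robust performance problem of Corollary 2.2 is not NP-hard at any fixed accuracy.

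The constants are very large, and we do not propose the algorithm as a numerical method. Two questions remain open.

- Is there a polynomial or quasi-polynomial scheme for fixed $k$? The exponent $\log\log L$ enters only through the length of the Neumann series in Lemma 5.1.
- Can the lists $\mathcal L_X$ be generated on demand, for instance from the local solutions of [3], so that easy instances are certified quickly?

## A Proof of Lemma 3.1

Write $M_i(z)=D_i+zC_i(I-zA_0)^{-1}B_i$, with a common state matrix $A_0$ of size $n$. Standard root bounds give $\sigma_0=2^{-\mathrm{poly}}$ such that its eigenvalues $a_j$ satisfy $|a_j|\le1-\sigma_0$. Let $\mathcal P_0$ consist of 0 and of rational approximations of the $a_j$ within $\sigma_0/2$, chosen in conjugate pairs. Take $l_0\le\mathrm{poly}$ with $2^{-l_0}\le\sigma_0/2$, and set
$$\mathcal P=\mathcal P_0\cup\{(1-2^{-l})a:\ a\in\mathcal P_0,\ 0\le l\le l_0\},\qquad n_0=n+|\mathcal P|,$$
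$$g(z)=\sum_{a\in\mathcal P}\frac{1+\bar az}{1-\bar az},\qquad\psi_\delta(z)=\frac{z\,g(z)}{g(z)+\delta}.$$
Then $\sigma_0/2\le d\le1$. On the closed disc $\mathrm{Re}\,g>0$, and so $|\psi_\delta|<1$.

Let $ra$, with $a\in\mathcal P_0$ and $0\le r\le1$, be a point of $\mathcal P$ nearest to $\zeta$. Then $1-r\le d$. Choose $l$ with $d\le2^{-l}<2d$. The point $a'=(1-2^{-l})a$ satisfies $1-|a'|\ge d$ and $|\zeta-a'|\le3d$. Hence, on the circle,
$$\mathrm{Re}\,g=\sum_{a\in\mathcal P}\frac{1-|a|^2}{|\zeta-a|^2}\ge\frac1{9d},\qquad|g|\le\frac{2n_0}d,\qquad|g'|\le\frac{2n_0}{d^2}.$$
The mean of $\mathrm{Re}\,g$ is $|\mathcal P|$, which bounds $\int d\theta/d$. Moreover,
$$|\psi_\delta-\zeta|=\frac\delta{|g+\delta|}\le9\delta d,\qquad1-|\psi_\delta|^2\ge\frac{2\delta\,\mathrm{Re}\,g}{|g+\delta|^2}\ge\frac{2\delta d}{81n_0^2},\qquad|\psi_\delta'|\le1+162n_0 .$$

Finally, let $b(z)=\prod_j(z-\bar a_j)/(1-a_jz)$. The function $M_i/b$ is analytic outside the disc, including at infinity. So $\|M_i(z)\|\le2\max(1,|b(z)|)$.

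We have $|\zeta-\bar a_j|\ge d(\zeta)/2$. On the disc $|z-\zeta|\le d(\zeta)/(8n_0)$, each factor of $b$ therefore has modulus at most $1+1/n_0$, and $\|M_i\|\le2e$. Schwarz's lemma gives, on this disc,
$$\|M_i(z)-M_i(\zeta)\|\le Cn_0|z-\zeta|/d(\zeta).$$
This proves slowness, and the last estimate of the lemma for $\delta\le1/(72n_0)$. For larger $\delta$, that estimate is trivial. ■

## B Proof of Lemma 4.2

The splitting rule follows the separator argument of [11]. Split a set with fewer than ten indices by removing its first index. For a larger set $X$, let $[\theta_0-r,\theta_0+r]$ be a shortest interval containing the midpoints of $\lceil|X|/5\rceil$ of its mesh intervals. By a measure count, there is $r'\in[r,2r]$ such that both points $\theta_0\pm r'$ are at distance at least $r/(10N)$ from all mesh endpoints.

Let $X'$ consist of the indices of $X$ whose midpoints lie in $[\theta_0-r',\theta_0+r']$, and put $X''=X\setminus X'$. This interval is covered by three intervals shorter than $2r$. Hence $|X|/5\le|X'|\le3|X|/5$. Each split adds at most one run, and (i) follows.

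Set aside the at most two indices whose intervals contain $\theta_0\pm r'$. The remaining arcs of $X'$ lie in one or two arcs $\mathcal J$ of length at most $8r$. The remaining arcs of $X''$ are at distance at least $cr/N$ from these. Two facts apply to each $\mathcal J$.

First, the kernel $1/|\tau-\zeta|$ defines an operator of bounded norm between $L_2(\mathcal J)$ and $L_2$ of the complement. This is Hilbert's inequality, applied at the two endpoints.

Second, the points at distance between $cr/N$ and $16r$ from $\mathcal J$ can be partitioned into $O(\log N)$ arcs, each no longer than its distance from $\mathcal J$. On each of them, expand $1/(\tau-\zeta)$ in $\tau$ about the midpoint. For more distant $\tau$, expand in $\zeta$ about the midpoint of $\mathcal J$. All these geometric series have ratio at most $1/2$. Keeping $O(\log N)$ terms gives a kernel of rank $O(\log^2N)$ with relative error at most $N^{-4}$.

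Let $H^0$ be the exact matrix of $\mathbf{PHP}$. By these two facts, $H^0[X',X'']$ is within $CN^{-4}$ of a matrix of rank $O(\log^2N)$, and the matrix of its block norms has bounded norm. The indices set aside add only a constant to the rank and to this norm, because $\|H^0\|\le1$.

Define $H$ by rounding the low-rank factors for every pair of siblings, together with the diagonal blocks. The total error is at most $N^{-2}\le h$, since $N\ge1/h$ may be assumed large.

For any node $X$, the set $X^c$ is the union of the siblings of $X$ and of its ancestors. There are $O(\log N)$ of these, which proves (ii). At each level of the tree, the sibling blocks have disjoint rows and columns, so that level contributes a bounded amount to the norm in (iii). Summing over the levels proves (iii). ■
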